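# An integral test for sequential prediction under log-loss and misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feder and Polyanskiy proved that, for the Gaussian location class, misspecified iid data raise the minimax cumulative log-loss regret by only $o(1)$. They asked whether the same holds for general smooth families. We determine where this conclusion stops being true. For $d$-parameter families with finite, continuous Fisher information it always holds when $d\le2$, and it can fail for every $d\ge3$. The boundary is an explicit integral test on the tail of the score. For the Gaussian location model with a random observed gain the test is necessary and sufficient, and it gives a zero–infinity law: the price of misspecification either tends to zero or is infinite at every horizon. For tails $t^{-d}\exp((\log t)^\beta)$ the transition is at $\beta=1/2$, and the worst-case regret is infinite on both sides of it. We also construct smooth families with logarithmic worst-case regret for which misspecification increases the coefficient of $\log n$.

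## 1 Introduction

We study the minimax value
$$\inf_q\ \sup_{P}\ \sup_{\theta\in\Theta}\ \mathbb E_{Y^n\sim P^{\otimes n}}\left[\log\frac{\prod_{t=1}^n f_\theta(Y_t)}{q(Y^n)}\right],\tag{1}$$
where $\{f_\theta\}$ is a smooth parametric family that need not contain $P$. For the Gaussian location family, Feder and Polyanskiy (2021) showed that (1) is within $o(1)$ of its well-specified value. One of their open questions is to extend this theorem to general smooth families. We prove a lower bound that limits any such extension, and an upper bound that meets it.

**Notation.** Logarithms are natural, $D$ is the KL divergence and $I$ is mutual information. We write $\varphi$ for the standard Gaussian density on $\mathbb R^d$, and $Z,Z'$ for independent standard Gaussian vectors. The score is $s_\theta=\nabla_\theta\log f_\theta$. For a string $y^m$ we put $L_\theta(y^m)=\prod_t f_\theta(y_t)$ and $S_\theta(y^m)=\sum_t s_\theta(y_t)$. Positive constants $c,c'$ depend only on the model and may change from line to line.

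### 1.1 Regret of regular families under misspecification

Let $P_\theta=f_\theta\,d\mu$, with $\mu$ being $\sigma$-finite and $\theta$ ranging over an open set $U\subset\mathbb R^d$. The hypothesis class is a compact set $\Theta\subset U$ with $\mathrm{Leb}(\Theta)>0$. Let $\Theta_r$ be its closed $r$-neighborhood, and fix $r_0>0$ with $\Theta_{r_0}\subset U$.

**Definition.** The family is *regular* if the $P_\theta$ are distinct, the map $\theta\mapsto f_\theta(y)$ is positive and continuously differentiable for every $y$, and the Fisher information $J(\theta)=\mathbb E_\theta[s_\theta s_\theta^\top]$ is finite, positive definite and continuous.

Put $D(P\|\Theta)=\inf_{\theta\in\Theta}D(P\|P_\theta)$. The well-specified, misspecified and worst-case regrets are
$$C_n=\inf_Q\sup_{\theta\in\Theta}D(P_\theta^{\otimes n}\|Q),$$
$$F_n=\inf_Q\sup_{P:\,D(P\|\Theta)<\infty}\big\{D(P^{\otimes n}\|Q)-nD(P\|\Theta)\big\},$$
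$$\Gamma_n=\log\int\sup_{\theta\in\Theta}L_\theta\,d\mu^{\otimes n}.$$
Thus $F_n$ is (1) over all iid sources at finite divergence from the model. This is the largest class allowed in the existence theorem of Feder and Polyanskiy. Their quantity $F_n^{(PAC)}$ is (1) over all $P$, with $q$ required to make every expectation well defined. We have
$$C_n\le F_n\le F_n^{(PAC)}\le\Gamma_n,$$
so our lower bounds apply to both versions. Appendix A explains the difference between them.

Every regular family obeys the formula of Clarke and Barron (1994), as we verify in Lemma 5:
$$C_n=I_n+o(1),\qquad I_n=\frac d2\log\frac n{2\pi e}+\log\int_\Theta\sqrt{\det J(\theta)}\,d\theta .\tag{2}$$

For a nonincreasing $T:(0,\infty)\to[0,1]$, define
$$G_T(z)=\sup_{1\le t\le e^z}\log^+\big(t^dT(t)\big),\qquad z\ge0 .$$
This measures how far $T$ rises above $t^{-d}$. We say that $T$ *passes the test* if
$$\int_1^\infty\Big(\frac{G_T(z)}z\Big)^2dz<\infty .\tag{3}$$
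Since $G_T$ is nondecreasing, (3) is equivalent to $\sum_k2^{-k}G_T(2^k)^2<\infty$, and it implies $G_T(z)=o(\sqrt z)$.

Our main example is the *Gaussian model with random gain*:
$$Y=(W,X),\qquad X=W\theta+Z .\tag{4}$$
Here $W>0$ is independent of $Z$ and has a known law $\nu$ with $\mathbb EW^2<\infty$. The density relative to $\nu\otimes\mathrm{Leb}$ is $\varphi(x-w\theta)$. The score is $WZ$, and the family is regular with $J=\mathbb E[W^2]I_d$. The choice $W\equiv1$ gives the Gaussian location model.

**Theorem 1.** *In the model (4), let $T_W(t)=\mathbb P[W>t]$.*

*(a) If $T_W$ fails the test, then $F_n=\infty$ for every $n\ge1$. This remains true if the law of $X$ given $W$ is correctly specified and only the law of $W$ is contaminated, with an arbitrarily small weight.*

*(b) If $T_W$ passes the test, then $F_n<\infty$ for every $n\ge2$, and $F_n=C_n+o(1)$.*

*(c) For every $n$, $\Gamma_n<\infty$ if and only if $\mathbb EW^d<\infty$.*

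For example, let $d\ge3$ and $0<\beta<1$, and let $T_W(t)=t^{-d}\exp((\log t)^\beta)$ for large $t$. Then (2) holds and $\Gamma_n=\infty$ for every $\beta$. However,
$$F_n-C_n\to0\ \text{ if }\beta<\tfrac12,\qquad F_n=\infty\ \text{ if }\beta\ge\tfrac12 .$$
Neither classical regret detects this transition.

The test is sufficient for every regular family.

**Theorem 2.** *Let the family be regular, and suppose that*
$$T(t)=\sup_{\theta\in\Theta_{r_0}}P_\theta[\|s_\theta\|>t]$$
*passes the test. Then $F_n<\infty$ for every $n\ge2$, and $F_n=C_n+o(1)$. Moreover, there are predictors for which the expectation in (1) is at most $C_n+o(1)$, uniformly over all $\theta\in\Theta$ and all $P$ for which it exists. If in addition $\Gamma_1<\infty$, then $F_n^{(PAC)}=C_n+o(1)$.*

In the model (4), the functions $G_T$ and $G_{T_W}$ differ by a bounded amount. Within that model the hypothesis of Theorem 2 is therefore also necessary. In terms of moments we obtain the following.

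**Corollary 3.** *Let $p\ge2$. The statement "$F_n=C_n+o(1)$ for every regular $d$-parameter family with $\sup_{\theta\in\Theta_{r_0}}\mathbb E_\theta\|s_\theta\|^p<\infty$" is true if and only if $p\ge d$. In particular, regularity alone suffices if and only if $d\le2$.*

Indeed, for $p\ge d$ Markov's inequality shows that $G_T$ is bounded. For $p<d$, apply Theorem 1(a) with $T_W(t)=t^{-\gamma}$ on $t\ge1$, where $p<\gamma<d$.

The counterexamples in Theorem 1 have $\Gamma_n=\infty$. Excluding this possibility does not restore the Gaussian conclusion.

**Theorem 4.** *For every $d\ge3$ there is a regular family with constant Fisher information, infinitely differentiable in $\theta$, such that $C_n=\frac d2\log n+O(1)$, $\Gamma_n=O(\log n)$, and*
$$F_n\ge\Big(\frac d2+\kappa_d\Big)\log n-O(1),\qquad \kappa_d=\frac5{2(d-2)}\Big(\frac{2d}5-1-\log\frac{2d}5\Big)>0 .$$

**Structure of the paper.** Section 1.2 gives the motivation and earlier work. Section 2 proves Theorem 1, using Theorem 2 for part (b). Appendices A and B contain technical material. Theorems 2 and 4 are proved in Appendices C and D, and Appendix E lists open questions.

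### 1.2 Motivation and literature

**Motivation.** The equality $F_n=C_n+o(1)$ says that the usual complexity penalty (2) remains valid when the model is wrong. Since (2) involves only the Fisher information, one might expect finite Fisher information to be enough.

The obstruction comes from rare letters that locate $\theta$ very accurately. A source may make such a letter more frequent, and it pays for doing so in divergence. A letter that locates $\theta$ to within $e^{-z}$ carries about $dz$ nats, which can exceed its cost by about $G_T(z)$. An iid source, however, cannot produce the letter once without sometimes producing it twice, and the second copy adds almost no information. If the letter appears $\lambda$ times on average, the source gains about $\lambda G_T(z)-\lambda^2dz/2$. Optimizing $\lambda$ and summing over dyadic values of $z$ leads to (3). The proofs make both sides of this calculation rigorous.

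**Literature.** The closest work is Feder and Polyanskiy (2021). Besides the Gaussian theorem, they record that the class of distributions on $\mathbb Z_+$ with bounded mean has $C_n<\infty=F_n$. That class is infinite-dimensional, and its capacity grows polynomially.

Takeuchi and Barron (1998) considered parametric models against restricted classes of sources. Painsky and Feder (2021) and Vituri and Feder (2026) develop the representation of misspecified regret as a penalized capacity. The latter paper also studies Bayes mixtures for smooth families under classical regularity conditions. Our lower bounds start from the easy half of that representation.

The worst-case regret was identified by Shtarkov (1987). Its asymptotics for smooth families are studied by Rissanen (1996) and Takeuchi and Barron (2024), and the Gaussian case by Mourtada (2023). In parametric theory, local suprema of likelihood ratios are usually controlled by envelopes or by moments of order greater than $d$; see Ibragimov and Has'minskii (1981). Theorem 2 also covers families whose maximized likelihood is not integrable. We know of no earlier sharp condition for $F_n=C_n+o(1)$, and of no earlier regular family for which it fails.

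Several ingredients of the upper bound have precedents. Chaining is used for log-loss by Cesa-Bianchi and Lugosi (2001), among others. Our correction $\Psi$ plays the role of the variance adjustment in the Gaussian predictor of Feder and Polyanskiy. Its positivity is a Fourier inequality of the type studied by Buja et al. (1994), and its limit is found by the argument of Hoeffding (1952). The new step, Lemma 7, uses repeated blocks to pay for a divergent chaining sum.

## 2 Proof of Theorem 1

We use two elementary bounds. Let $\theta$ be uniform on $\Theta$. Given $\theta$, let $Y^n$ be iid from a law $P'_\theta$ with $D(P'_\theta\|P_\theta)\le\delta<\infty$. For every $Q$, the average of $D((P'_\theta)^{\otimes n}\|Q)$ is at least $I(\theta;Y^n)$. Hence
$$F_n\ge I(\theta;Y^n)-n\delta .\tag{5}$$
Next, the Gaussian maximizes entropy under a second-moment constraint. Therefore, for any estimator $\hat\theta$,
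$$\mathbb E\|\hat\theta-\theta\|^2\le de^{-2z}\quad\Longrightarrow\quad I(\theta;\hat\theta)\ge dz-c_\Theta,\tag{6}$$
where $c_\Theta=\big(\frac d2\log(2\pi e)-\log\mathrm{Leb}(\Theta)\big)_+$.

*Proof of Theorem 1.* **(a)** Take finitely many levels $z_k>0$ with $T_W(e^{z_k})>0$, and weights $p_k\ge0$ with $\sum_kp_k\le1$. Put
$$g_k=dz_k+\log T_W(e^{z_k}),\qquad \nu'=\Big(1-\sum_kp_k\Big)\nu+\sum_kp_k\,\nu(\,\cdot\mid W>e^{z_k}).$$
Let $P'_\theta$ be the law of (4) when $W\sim\nu'$. By convexity,
$$D(P'_\theta\|P_\theta)=D(\nu'\|\nu)\le\sum_kp_k(dz_k-g_k).\tag{7}$$

Set $\zeta_t=z_k$ if $W_t$ is drawn from the $k$-th added component, and $\zeta_t=0$ otherwise. The labels $\zeta^n$ are independent of $\theta$, and they are independent of $(\theta,X^n)$ given $W^n$. Thus $I(\theta;Y^n)=I(\theta;Y^n\mid\zeta^n)$.

When $\zeta_t>0$, the estimator $X_t/W_t$ has mean squared error at most $de^{-2\zeta_t}$. Applying (6) conditionally on $\zeta^n$ gives
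$$I(\theta;Y^n)\ge d\,\mathbb E\max_t\zeta_t-c_\Theta .$$
Also, $\max_t\zeta_t\ge\sum_t\zeta_t-\sum_{s<t}\min(\zeta_s,\zeta_t)$. Combining these bounds with (5) and (7), we obtain
$$F_n\ge n\sum_kp_kg_k-d\binom n2\sum_{k,l}p_kp_l\min(z_k,z_l)-c_\Theta .\tag{8}$$

Now suppose the test fails. For each $k\ge0$ with $G_{T_W}(2^k)>0$, choose $z_k\in(0,2^k]$ so that $g_k\ge G_{T_W}(2^k)/2$. Then
$$0<g_k\le d2^k,\qquad\sum_k2^{-k}g_k^2=\infty .$$
Since $\sum_{m\in\mathbb Z}2^{-|m|/2}<6$,
$$\sum_{k,l}p_kp_l\min(z_k,z_l)\le\sum_{k,l}2^{-|k-l|/2}(2^{k/2}p_k)(2^{l/2}p_l)\le6\sum_k2^kp_k^2 .$$
Take $p_k=\lambda2^{-k}g_k$ for $k$ in a finite set $\mathcal K$, where $0<\lambda\le1/(6dn)$. Provided $\sum_kp_k\le1$, inequality (8) gives
$$F_n\ge\frac{n\lambda}2\sum_{k\in\mathcal K}2^{-k}g_k^2-c_\Theta .$$

We can make this sum arbitrarily large while keeping $\sum_{k\in\mathcal K}2^{-k}g_k$ bounded. If the sequence $2^{-k}g_k^2$ is unbounded, use singletons and recall that $2^{-k}g_k\le d$. Otherwise $2^{-k}g_k=O(2^{-k/2})$, and we use longer and longer initial segments. In either case a fixed small $\lambda$ keeps $\sum_kp_k$ below any prescribed weight. This proves (a).

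**(b)** The score tail is $T(t)=\mathbb P[W\|Z\|>t]$. Put $\bar Z=\max(1,\|Z\|)$. For $1\le t\le e^z$,
$$\mathbb P[\|Z\|>1]\,t^dT_W(t)\le t^dT(t)\le\mathbb E\big[t^dT_W(t/\bar Z)\big]\le\mathbb E[\bar Z^d]\,e^{G_{T_W}(z)} .$$
Hence $|G_T-G_{T_W}|\le c$, and Theorem 2 applies.

**(c)** Put $\bar W=(\sum_tW_t^2)^{1/2}$. Given $W^n$, the statistic $\sum_tW_tX_t/\bar W\sim\mathcal N(\bar W\theta,I_d)$ is sufficient. Therefore
$$e^{\Gamma_n}=\mathbb E\int\sup_{\theta\in\Theta}\varphi(x-\bar W\theta)\,dx .$$
The inner integral lies between $(2\pi)^{-d/2}\mathrm{Leb}(\Theta)\bar W^d$ and $c(1+\bar W)^d$. Its mean is finite exactly when $\mathbb EW^d<\infty$. ∎

### 2.1 Discussion

**Linear regret near the model.** Let $T_W(t)=t^{-\gamma}$ for $t\ge1$, with $2<\gamma<d$. Use a single level in (8), with weight $p=(d-\gamma)/(dn)$ and $z=\epsilon/(p\gamma)$. By (7), the sources satisfy $D(P\|\Theta)\le\epsilon$. Against these sources alone, every predictor has regret at least
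$$\frac{d-\gamma}{2\gamma}\,n\epsilon-c_\Theta .$$

**A location family.** Keep this gain, but reveal only $X/W=\theta+Z/W$. The result is a location family with finite Fisher information, whose density has a pole at the origin. Data processing preserves the bound (7). The conditional information bound used only $X_t/W_t$, and with one level it costs at most $n\log2$ to remove the labels. Letting $z\to\infty$ shows that $F_n=\infty$ here too.

**Two letters can be easier than one.** For $n=1$ the quadratic term in (8) vanishes, so $F_1=\infty$ whenever $G_{T_W}$ is unbounded. In the example after Theorem 1 with $\beta<1/2$, we therefore have $F_2<\infty=F_1$.

## Appendix A. Technical remarks on the definition of regret

Let $R_\theta=\log(L_\theta/q)$, where $q$ is the density of $Q$. If $D(P\|P_\theta)<\infty$, then $\mathbb ER_\theta^-<\infty$ and
$$\mathbb ER_\theta=D(P^{\otimes n}\|Q)-nD(P\|P_\theta).\tag{9}$$
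Indeed, $\log(dP^{\otimes n}/dP_\theta^{\otimes n})$ is integrable, and $\log(dP^{\otimes n}/dQ)$ has an integrable negative part.

For other $P$ the expectation can have the form $\infty-\infty$. The definition of $F_n^{(PAC)}$ discards $q$ if this happens for even one source. In the model (4), that rule forces $F_n^{(PAC)}=\infty$ whenever $\mathbb EW^d=\infty$.

To see this, suppose that $R_\theta$ is bounded above for each $\theta\in\Theta$. Then one of the compact sets $\{\theta\in\Theta:L_\theta\le mq\text{ everywhere}\}$, $m\in\mathbb N$, has positive measure. Its worst-case regret is finite, which contradicts Theorem 1(c). So for some $\theta$ there are strings $y_{(k)}$ with $R_\theta(y_{(k)})\ge k(2^kn)^n$. Mix their empirical distributions with weights $2^{-k}$, $k\ge1$. The resulting source gives $y_{(k)}$ probability at least $(2^kn)^{-n}$, so $\mathbb ER_\theta^+=\infty$.

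Thus, in the model (4), $F_n^{(PAC)}$ equals $C_n+o(1)$ if $\mathbb EW^d<\infty$ and is infinite otherwise. The quantity $F_n$ involves no undefined expectations, which is why we state Theorem 1 for it.

## Appendix B. Technical results on regular families

We use two standard facts about regular families (Bickel et al., 1993, Propositions 2.1.1 and 2.1.2). First, $\theta\mapsto\sqrt{f_\theta}$ is continuously Fréchet differentiable in $L^2(\mu)$ with derivative $\frac12s_\theta\sqrt{f_\theta}$, and $\mathbb E_\theta s_\theta=0$. Second, if $\theta_n\to\theta\in U$, then under $P_{\theta_n}^{\otimes n}$ and for each fixed $u$,
$$\frac{S_{\theta_n}}{\sqrt n}\Rightarrow\mathcal N(0,J(\theta)),\qquad \log\frac{L_{\theta_n+u/\sqrt n}}{L_{\theta_n}}=\frac{u^\top S_{\theta_n}}{\sqrt n}-\frac12u^\top J(\theta)u+o_P(1).\tag{10}$$

We also have
$$\omega(t):=\sup_{\theta\in\Theta_{r_0}}\mathbb E_\theta\big[\|s_\theta\|^21\{\|s_\theta\|>t\}\big]\to0\qquad(t\to\infty).\tag{11}$$
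To check this, let $\theta_k\to\theta$ and $t_k\to\infty$. The functions $\|s_{\theta_k}\|^2f_{\theta_k}$ converge in $L^1(\mu)$ by Scheffé's lemma, and the indicators tend to zero pointwise.

The next lemma is the Clarke–Barron formula. We include a proof under our hypotheses, following the method of Ibragimov and Has'minskii (1981, Chapter I).

**Lemma 5.** *Every regular family satisfies (2).*

*Proof.* For $0\le r\le r_0$, put $\mathcal J_r=\int_{\Theta_r}\sqrt{\det J}$ and $w_r=\sqrt{\det J}/\mathcal J_r$. Let $Q_r$ be the Bayes mixture with prior $w_r$ on $\Theta_r$. For $\theta\in\Theta$, write $\Lambda(u)=L_{\theta+u/\sqrt n}/L_\theta$. Then
$$D(P_\theta^{\otimes n}\|Q_r)=\frac d2\log n-\mathbb E_\theta\log H,\qquad H=\int_{\sqrt n(\Theta_r-\theta)}\Lambda(u)\,w_r(\theta+u/\sqrt n)\,du .$$
Let $\tilde\Lambda(u)=\exp(u^\top S_\theta/\sqrt n-u^\top J(\theta)u/2)$ and $\Delta=(nJ(\theta))^{-1/2}S_\theta$. We compare $H$ with
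$$\tilde H=w_r(\theta)\int_{\mathbb R^d}\tilde\Lambda=\frac{(2\pi)^{d/2}}{\mathcal J_r}e^{\|\Delta\|^2/2}.$$
This variable is bounded away from zero, and $\mathbb E_\theta\log\tilde H=\frac d2\log(2\pi e)-\log\mathcal J_r$. All estimates below are uniform in $\theta\in\Theta$, for large $n$.

Integrating the derivative along a segment in $\sqrt n(\Theta_{r_0}-\theta)$ gives
$$\mathbb E_\theta|\Lambda(u)-\Lambda(u')|\le c\|u-u'\|.\tag{12}$$
On bounded sets, $\tilde\Lambda$ has Lipschitz constant $O_P(1)$. So (10), (12) and approximation by Riemann sums give
$$\int_{\|u\|\le\ell}|\Lambda-\tilde\Lambda|\,du=o_P(1)\quad\text{for each fixed }\ell.\tag{13}$$

For the upper bound take $r>0$. By (13), $H\ge\tilde H-o_P(1)$. Applying (12) and Markov's inequality on the ball $\|u\|\le\delta$ gives $P_\theta^{\otimes n}[H<c'\delta^d]\le c\delta$ for $\delta\le1$. Thus $\log^-H$ is uniformly integrable. So is $\|\Delta\|^2$, since it has mean $d$ and converges in law to $\|Z\|^2$. It follows that $\mathbb E_\theta\log H\ge\mathbb E_\theta\log\tilde H-o(1)$. Letting $r\downarrow0$ gives $C_n\le I_n+o(1)$.

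For the lower bound take $r=0$. Compactness, identifiability and the nonsingular continuous derivative give $\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_2\ge c'\|\theta-\theta'\|$ on $\Theta_{r_0}$. Hence $\mathbb E_\theta\sqrt{\Lambda(u)}\le e^{-c_1\|u\|^2}$ for some $c_1>0$.

Let $B$ be a unit lattice cube that meets $\sqrt n(\Theta-\theta)$ and has distance $\ell$ from the origin. Divide it into $k^d$ equal cubes, and compare $\Lambda$ with its values at their centers. By (12),
$$\mathbb E_\theta\Big(\int_B\Lambda\Big)^{1/2}\le k^{d/2}e^{-c_1\ell^2}+ck^{-1/2}.$$
For $k=\lceil e^{c_1\ell^2/d}\rceil$ this is at most $ce^{-c'\ell^2}$. Summing over cubes shows that $\mathbb E_\theta\sqrt H\le c$. It also shows that the contribution of $\|u\|>\ell$ to $H$ tends to zero in probability as $\ell\to\infty$, uniformly in $n$.

With (13) we get $H\le\tilde H+o_P(1)$, and therefore $\mathbb E_\theta\log H\le\mathbb E_\theta\log\tilde H+o(1)$. Finally,
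$$C_n\ge\int_\Theta w_0(\theta)D(P_\theta^{\otimes n}\|Q_0)\,d\theta\ge I_n-o(1).\qquad∎$$

**Lemma 6.** *Under the hypotheses of Theorem 2, write $G=G_T$ and*
$$\tau_n(x)=\sup_{\theta\in\Theta_{r_0}}\max_{m\le n}\mathbb E_\theta[\Xi\,1\{\Xi>x\}],\qquad\Xi=\|S_\theta(Y^m)\|/\sqrt n .$$
*Then, for all $x\ge1$,*
$$\sup_n\tau_n(x)\le cx^{1-d}e^{G(4\log x)},\qquad\limsup_{n\to\infty}\tau_n(x)\le cx^{1-2d}.$$

*Proof.* We use the Fuk–Nagaev inequality (see Petrov, 1995, Lemma 2.3). For independent centered real variables $X_i$ with total variance at most $\sigma^2$, and for $t>0$ and $k\ge1$, it states that
$$\mathbb P\Big[\Big|\sum_iX_i\Big|\ge t\Big]\le\sum_i\mathbb P[|X_i|\ge t/k]+2e^k\Big(1+\frac{t^2}{k\sigma^2}\Big)^{-k}.$$
Apply it to each coordinate of $S_\theta$, with $k=d$. With $c_0=d^{-3/2}/2$ we get
$$\mathbb P[\Xi>v]\le dn\,T(c_0v\sqrt n)+cv^{-2d},\qquad v\ge1.\tag{14}$$
We insert tail bounds into the identity
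$$\mathbb E[\Xi1\{\Xi>x\}]=x\,\mathbb P[\Xi>x]+\int_x^\infty\mathbb P[\Xi>v]\,dv .$$
The first term in (14) is at most $c\,\omega(c_0\sqrt n)v^{-2}$. By (11), this proves the second claim.

For $d\le2$, the first claim follows from $\mathbb E\Xi^2\le c$, which gives $\tau_n(x)\le c/x$. For $d\ge3$, the definition of $G$ gives
$$nT(c_0v\sqrt n)\le cv^{-d}n^{-1/2}e^{G(\log(v\sqrt n))}\le cv^{-d}e^{G(2\log v)}\cdot n^{-1/2}e^{G(\log n)} .$$
The last factor is bounded because $G(z)=o(\sqrt z)$. Hence $\mathbb P[\Xi>v]\le cv^{-d}e^{G(2\log v)}$. On $[x,x^2]$ this is at most $cv^{-d}e^{G(4\log x)}$. Beyond $x^2$ it is at most $cv^{1-d}$, whose integral is at most $cx^{4-2d}\le cx^{1-d}$. ∎

## Appendix C. Proof of Theorem 2

Shtarkov's predictor is proportional to $\sup_\theta L_\theta$. Ours is proportional to an upper bound on $\sup_\theta L_\theta e^{\Psi+\Pi}$, where the two corrections have essentially nonnegative mean under every iid source. The correction $\Pi$ makes the integral finite, and $\Psi$ lowers its logarithm by $d/2$.

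We begin with the inequality behind $\Pi$.

**Lemma 7.** *Let $\alpha_j\ge0$ satisfy $\sum_{j\ge1}\alpha_j^2\le\epsilon^2$, and put $a(j)=\sum_{i=1}^j\alpha_i$. For $\mathbf j\in\mathbb Z_+^r$ with $r\le5$, define*
$$\Pi(\mathbf j)=(d\log2)\Big(\sum_ij_i-\max_ij_i\Big)-\sum_ia(j_i).$$
*Let $\mathbf N=(N_1,\dots,N_r)$ have independent $\mathbb Z_+$-valued coordinates, each with the same law as at least one other. If $\mathbb E\,\Pi(\mathbf N)^+<\infty$, then $\mathbb E\,\Pi(\mathbf N)\ge-13\epsilon^2$.*

*Proof.* Let $i'\ne i$ denote an index with $N_{i'}$ distributed as $N_i$. Put
$$V_i=\mathbb E\min(N_i,N_{i'})=\sum_{j\ge1}\mathbb P[N_i\ge j]^2,\qquad V=\max_iV_i .$$
For every $i$ we have $\sum_lN_l-\max_lN_l\ge\min(N_i,N_{i'})$. By Cauchy–Schwarz,
$$\mathbb Ea(N_i)=\sum_j\alpha_j\mathbb P[N_i\ge j]\le\epsilon\sqrt V .$$
If $V<\infty$, it follows that $\mathbb E\,\Pi(\mathbf N)\ge V/2-5\epsilon\sqrt V\ge-13\epsilon^2$.

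It remains to exclude $V_i=\infty$. Put $p_k=\mathbb P[2^k\le N_i<2^{k+1}]$. Young's convolution inequality gives
$$V_i\le\sum_{k\ge0}\Big(\sum_{l\ge k}2^{-(l-k)/2}\,2^{l/2}p_l\Big)^2\le c\sum_k2^kp_k^2 .$$
Consider the event that $N_i,N_{i'}\in[2^k,2^{k+1})$ and all other coordinates are below $2^{k+1}$. These events are disjoint for different $k$. For large $k$, the event has probability at least $p_k^2/2$. On it, since $a(j)\le\epsilon\sqrt j$,
$$\Pi(\mathbf N)\ge2^{k-1}-5\epsilon2^{(k+1)/2}\ge2^{k-2}.$$
Thus $V_i=\infty$ would imply $\mathbb E\,\Pi(\mathbf N)^+=\infty$. ∎

*Proof of Theorem 2.* Fix $\epsilon\in(0,1)$, numbers $M,\ell>0$, and an integer $K\ge1$ such that $\eta=\ell/K\le\epsilon/\sqrt d$. Let $n\ge2$ satisfy $\ell\sqrt{d/n}\le r_0$.

Tile $\mathbb R^d$ by half-open cubes of side $\ell/\sqrt n$. Call those that meet $\Theta$ *boxes*; they lie in $\Theta_{r_0}$. Divide each box into $K^d$ equal *cells of level $0$*. Obtain the cells of level $j$ by dividing each cell of level $j-1$ into $2^d$ equal cubes. Write $\theta_A$ for the center of a cell or box $A$, and $A_j(\theta)$ for the cell of level $j$ that contains $\theta$.

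**Step 1: chaining.** For $j\ge1$ put
$$\epsilon_j=\frac\epsilon{j(j+1)},\qquad\rho_j=\sqrt d\,\eta\,2^{-j-1},\qquad x_j=\frac{\epsilon_j}{\rho_j}\ge\frac{2^{j+1}}{j(j+1)}\ge1 .$$
The center of a cell $A$ of level $j$ is at distance $\rho_j/\sqrt n$ from the center of its parent $A'$. On strings of any length $m\le n$, define
$$h_A=L_{\theta_A}\ \text{ at level }0,\qquad h_A=\epsilon_j^{-1}\big(e^{-\epsilon_j}L_{\theta_A}-L_{\theta_{A'}}\big)_+\ \text{ at level }j\ge1 .$$
Then $L_{\theta_A}\le e^{\epsilon_j}(L_{\theta_{A'}}+\epsilon_jh_A)$. Iterating, and using continuity in $\theta$, gives
$$L_\theta\le e^\epsilon\Big(h_{A_0(\theta)}+\sum_{j\ge1}\epsilon_jh_{A_j(\theta)}\Big).$$
Since $1+\sum_j\epsilon_j=1+\epsilon<e^\epsilon$, some $j\ge0$ satisfies
$$L_\theta(y^m)\le e^{2\epsilon}h_{A_j(\theta)}(y^m).\tag{15}$$
Let $N_\theta(y^m)$ be the least such $j$.

Let $\theta(t)$, $0\le t\le1$, be the segment from $\theta_{A'}$ to $\theta_A$. Differentiating $e^{-\epsilon_jt}L_{\theta(t)}$ gives
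$$h_A\le\int_0^1L_{\theta(t)}\Big(\frac{\|S_{\theta(t)}\|}{x_j\sqrt n}-1\Big)_+dt .\tag{16}$$
Hence a cell of level $j$ satisfies $\int h_A\,d\mu^{\otimes m}\le b_j$, where $b_0=1$ and $b_j=\tau_n(x_j)/x_j$ for $j\ge1$. For a fixed string the score is bounded on $\Theta_{r_0}$, so (16) also shows that only finitely many $h_A$ are nonzero at that string.

**Step 2: the deep cells.** Put
$$\tilde G(j)=G(4j)+(2d+2)\log(j+1),\qquad\alpha_j=\frac{2\tilde G(2j)}j\,1\{j>j_0\}.$$
By (3), we can choose $j_0$ so that $\sum_j\alpha_j^2\le\epsilon^2$. Define $a$ and $\Pi$ as in Lemma 7. For $j>2j_0$, summing $\alpha_i$ over $j/2\le i\le j$ shows that $a(j)\ge\tilde G(j)$.

Consider
$$\delta_n=\sum_{j\ge1}2^{dj}e^{-a(j)}b_j .$$
For all large $j$ we have $\log x_j\le j$. The first bound of Lemma 6 then shows that the $j$-th term is at most $c(j+1)^{-2}$, uniformly in $n$. So $\delta_n<\infty$, and we may take the upper limit term by term. The second bound of Lemma 6 gives
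$$\limsup_n\delta_n\le c\sum_{j\ge1}2^{dj}x_j^{-2d}\le c(\eta/\epsilon)^{2d}.\tag{17}$$

Split $y^n$ into $r\le5$ blocks $y^{(1)},\dots,y^{(r)}$ so that every block length occurs at least twice. For even $n$, take two halves. For odd $n$, take three single letters and, if $n>3$, two halves of the remainder. Define
$$q_1(y^n)=e^M\sum_{\mathbf j\in\mathbb Z_+^r\setminus\{0\}}e^{\Pi(\mathbf j)}\sum_{A\text{ of level }\max_ij_i}\ \prod_{i=1}^rh_{A_{j_i}(\theta_A)}(y^{(i)}).$$
There are at most $c(\sqrt n/\eta)^d2^{dj}$ cells of level $j$. Moreover,
$$2^{d\max_ij_i}e^{\Pi(\mathbf j)}=\prod_i2^{dj_i}e^{-a(j_i)}.$$
Consequently,
$$\int q_1\,d\mu^{\otimes n}\le ce^M(\sqrt n/\eta)^d\big((1+\delta_n)^r-1\big).\tag{18}$$

**Step 3: the cells of level 0.** Let
$$\psi(x)=M\big(1-e^{-\|x\|^2/(2M)}\big)=M\big(1-\mathbb E\cos\langle Z/\sqrt M,x\rangle\big).$$
Then $0\le\psi(x)\le\min(M,\|x\|^2/2)$, and $\bar\psi_M:=\mathbb E\psi(Z)\to d/2$ as $M\to\infty$.

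For a cell $A$ of level $0$ in a box $B$, put
$$\sigma_B=J(\theta_B)^{-1/2}s_{\theta_B},\qquad v_A=\sqrt n\,J(\theta_B)^{1/2}(\theta_A-\theta_B).$$
Let $k=\lfloor n/2\rfloor$, and let $\xi_1,\dots,\xi_k$ be independent uniform signs. Define
$$\Psi_A(y^n)=\psi\Big(\frac1{\sqrt n}\sum_{t=1}^{2k}\sigma_B(y_t)-v_A\Big)-\mathbb E_\xi\,\psi\Big(\frac1{\sqrt n}\sum_{i=1}^k\xi_i\big(\sigma_B(y_{2i})-\sigma_B(y_{2i-1})\big)\Big).$$
Clearly $|\Psi_A|\le M$. Let $P$ be any law, and let $\chi$ be the characteristic function of $\sigma_B(Y)/\sqrt n$ under $P$. With $\zeta=Z/\sqrt M$,
$$\mathbb E_{P^{\otimes n}}\Psi_A=M\,\mathbb E_\zeta\Big[|\chi(\zeta)|^{2k}-\mathrm{Re}\big(e^{-\mathrm i\langle\zeta,v_A\rangle}\chi(\zeta)^{2k}\big)\Big]\ge0 .\tag{19}$$
Set
$$q_0=\sum_{\text{boxes }B}\ \max_{A\subset B\text{ of level }0}L_{\theta_A}e^{\Psi_A}.$$

To estimate its integral, take any sequence of boxes, indexed by $n$, with $\theta_B\to\theta_*$, and work under $P_{\theta_B}^{\otimes n}$. The vectors $\sqrt n(\theta_A-\theta_B)$ form a fixed finite grid. So the $v_A$ converge to finitely many points $v$ of
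$$\mathcal V=J(\theta_*)^{1/2}[-\ell/2,\ell/2]^d .$$

The second term of $\Psi_A$ converges in probability to $\bar\psi_M$. To see this, form the signed sum twice, with independent sequences of signs. By (11) and Lindeberg's theorem, the pair converges in law to $(Z,Z')$. The first two moments of that term therefore tend to $\bar\psi_M$ and $\bar\psi_M^2$.

By (10), jointly over the cells of the box,
$$\big(L_{\theta_A}/L_{\theta_B},\ \Psi_A\big)\Rightarrow\big(e^{\langle v,Z\rangle-\|v\|^2/2},\ \psi(Z-v)-\bar\psi_M\big).$$
The likelihood ratios and their limits all have mean one, so the ratios are uniformly integrable. Since $\Psi_A$ is bounded, the integral of the term of $q_0$ belonging to $B$ converges to
$$e^{-\bar\psi_M}\int\max_v\varphi(z-v)e^{\psi(z-v)}dz\le\frac{e^{-\bar\psi_M}}{(2\pi)^{d/2}}\int\min\big(1,e^{M-\mathrm{dist}(z,\mathcal V)^2/2}\big)dz .$$
The $t$-neighborhood of $\mathcal V$ lies in $(1+ct/\ell)\mathcal V$. For $\ell\ge1$, the last integral is therefore at most
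$$\ell^d\sqrt{\det J(\theta_*)}\,(1+c_M/\ell),$$
where $c_M$ depends only on $M$ and the model.

The same argument applies along subsequences, so by compactness this asymptotic bound is uniform over boxes. Since $\Theta$ is compact,
$$\sum_B(\ell/\sqrt n)^d\sqrt{\det J(\theta_B)}\to\int_\Theta\sqrt{\det J}.$$
We conclude that
$$\limsup_ne^{-I_n}\int q_0\,d\mu^{\otimes n}\le e^{d/2-\bar\psi_M}(1+c_M/\ell).\tag{20}$$

**Step 4: the regret.** Put $\mathcal Z_n=\int(q_0+q_1)\,d\mu^{\otimes n}<\infty$ and $q=(q_0+q_1)/\mathcal Z_n$. This density is positive and finite everywhere.

Fix $\theta\in\Theta$, and let $\mathbf N=(N_\theta(y^{(i)}))_{i\le r}$. Multiplying (15) over the blocks gives
$$L_\theta\,e^{\Psi_{A_0(\theta)}+\Pi(\mathbf N)}\le e^{10\epsilon}(q_0+q_1).$$
Here we use $q_0$ when $\mathbf N=0$, and otherwise the term $\mathbf j=\mathbf N$ of $q_1$ together with $\Psi_{A_0(\theta)}\le M$. Equivalently,
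$$R_\theta\le\log\mathcal Z_n+10\epsilon-\Psi_{A_0(\theta)}-\Pi(\mathbf N).\tag{21}$$

Let $P$ be any law with $\mathbb ER_\theta^-<\infty$. By (21), $\mathbb E\,\Pi(\mathbf N)^+<\infty$. The coordinates of $\mathbf N$ are independent, and blocks of equal length give equal laws. Lemma 7 and (19) yield
$$\mathbb ER_\theta\le\log\mathcal Z_n+23\epsilon .\tag{22}$$
If instead $\mathbb ER_\theta^-=\infty$ and the expectation exists, it equals $-\infty$, so (22) still holds. By (9), $F_n\le\log\mathcal Z_n+23\epsilon$.

For a given $n\ge2$, we may take $K=1$ and $\ell$ small. This proves $F_n<\infty$.

For the asymptotics, (17), (18) and (20) give
$$\limsup_ne^{-I_n}\mathcal Z_n\le e^{d/2-\bar\psi_M}(1+c_M/\ell)+ce^M\epsilon^{-2d}(\ell/K)^d .$$
Let $K\to\infty$, then $\ell\to\infty$, then $M\to\infty$, and finally $\epsilon\to0$. A diagonal choice of parameters makes the right side of (22) at most $I_n+o(1)$. Lemma 5 and $F_n\ge C_n$ now give $F_n=C_n+o(1)$.

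Finally, suppose $\Gamma_1<\infty$, so that $\Gamma_n\le n\Gamma_1<\infty$. Replace $q$ by
$$(1-1/n)\,q+n^{-1}e^{-\Gamma_n}\sup_{\theta\in\Theta}L_\theta .$$
The new log-ratio is bounded above, so every expectation exists. It is also at most $R_\theta-\log(1-1/n)$. Its mean is therefore $-\infty$ when $\mathbb ER_\theta^-=\infty$, and at most $I_n+o(1)$ otherwise. Hence $F_n^{(PAC)}=C_n+o(1)$. ∎

## Appendix D. Proof of Theorem 4

We reduce the high-gain observation modulo a period. This keeps its fine resolution but makes the worst-case regret finite.

Let $\Theta=[0,1]^d$, and let $W$ have the law $\nu$ given by $\mathbb P[W>t]=t^{-2-1/d}$ for $t\ge1$. With $W,Z,Z'$ independent, one letter is
$$Y=(X,W,V),\qquad X=\theta+Z,\qquad V=(W\theta+Z')\bmod W^{2/d},$$
where the reduction is coordinatewise. Given $W=w$, the variable $V$ ranges over a cube of volume $w^2$. Relative to $dx\,\nu(dw)\,dv$, the density is
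$$f_\theta=\varphi(x-\theta)\,\varphi_w(v-w\theta),\qquad\varphi_w(v)=\sum_{k\in\mathbb Z^d}\varphi(v+w^{2/d}k).$$
The score is $Z+W\,\mathbb E_\theta[Z'\mid W,V]$, and its law does not depend on $\theta$. Thus $J$ is constant and $I_d\preceq J\preceq(1+\mathbb EW^2)I_d$. The family is regular, and Lemma 5 gives the claim about $C_n$.

**The worst-case regret.** Both $\varphi_w$ and its gradient are bounded uniformly in $w\ge1$. Hence, for $\theta,\theta'\in\Theta$,
$$|f_\theta-f_{\theta'}|\le ce^{-\|x\|^2/4}\min(1,w\|\theta-\theta'\|)\le ce^{-\|x\|^2/4}\big(w\|\theta-\theta'\|\big)^{1/(2d)} .$$
Since $\mathbb EW^{2+1/(2d)}<\infty$,
$$\int\sup_{\theta'\in\Theta:\ \|\theta'-\theta\|\le n^{-2d}}f_{\theta'}\,d\mu\le1+c/n .$$
Covering $\Theta$ by $cn^{2d^2}$ such balls gives $\Gamma_n\le2d^2\log n+c$.

**The lower bound.** Put $t=n^{d/(2(d-2))}$ and $E=[t,2t]$. Then
$$t^{1-2/d}=\sqrt n,\qquad n\,\nu(E)\asymp n^{-5/(2(d-2))}.$$
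For fixed $\lambda>0$ and $n>\lambda$, replace the law of $W$ by
$$\nu'=(1-\lambda/n)\nu+(\lambda/n)\,\nu(\,\cdot\mid E).$$
The density $d\nu'/d\nu$ is at most $1$ outside $E$, and at most $1+\lambda/(n\nu(E))$ on $E$. Therefore
$$nD(\nu'\|\nu)\le\big(\lambda+n\nu(E)\big)\log\Big(1+\frac\lambda{n\nu(E)}\Big)=\frac{5\lambda}{2(d-2)}\log n+O(1).\tag{23}$$

Let $\theta$ be uniform on $\Theta$, and condition on $W^n$, which is independent of $\theta$. By (6), the sample mean $\bar X$ always provides at least $\frac d2\log n-c$ nats.

With probability at least $1-e^{-\lambda}$, some $W_i=w$ lies in $E$. In that case put $h=w^{2/d-1}$, so that $\frac1{2\sqrt n}\le h\le\frac1{\sqrt n}$. There is a random $K\in\mathbb Z^d$ with
$$V_i/w+hK=\theta+Z_i'/w .\tag{24}$$
Let $\hat K$ be the lattice point nearest to
$$\frac{\bar X-V_i/w}h=K+\frac{\bar X-\theta}h-\frac{Z_i'}{w^{2/d}} .$$
Then $\mathbb E\|K-\hat K\|^2\le c$. A lattice variable with bounded second moment has bounded entropy, so $H(K\mid Y^n)\le H(K-\hat K)\le c$. By (6) and (24), conditionally on these gains,
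$$I(\theta;Y^n)\ge I(\theta;Y^n,K)-H(K\mid Y^n)\ge d\log t-c=\Big(\frac d2+\frac d{d-2}\Big)\log n-c .$$

Averaging over $W^n$ and using (5) and (23), we obtain
$$F_n\ge\Big(\frac d2+\frac{d(1-e^{-\lambda})-5\lambda/2}{d-2}\Big)\log n-O(1).$$
The choice $\lambda=\log(2d/5)$, which is positive for $d\ge3$, gives the constant $\kappa_d$. ∎

## Appendix E. Open questions

- Does $F_n=C_n+o(1)$ hold in every dimension for regular families with uniformly bounded likelihood ratios?
- Can a regular family have $F_n$ finite for all large $n$ while $F_n/\log n$ is unbounded?
- What is the exact growth of $F_n$ for the family in Theorem 4? The proof uses only one scale of gains, and we do not expect $\kappa_d$ to be optimal.
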